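# OPTIMAL RATES FOR PERFECT SAMPLING OF MONOTONE HARRIS CHAINS

Claude

*Autonomous unpublished manuscript*

We determine the best rate of convergence that follows from a geometric drift condition and a one-step minorization, for stochastically monotone chains on the half-line whose small set is a bottom interval. The same rate is optimal for backward coupling at regeneration times and for total variation. Unlike the Roberts–Tweedie rate, it stays away from 1 however large the drift constant on the small set is. On spaces with a maximal element we also bound the general algorithm of Corcoran and Tweedie, run with inverse distribution functions: its upper process at worst squares the drift gap, and the exponent 2 is attained.

*Key words and phrases.* Backward coupling, stochastic monotonicity, drift and minorization, renewal sequences, Siegmund duality, storage models.

## 1. Introduction

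Corcoran and Tweedie [2] adapted coupling from the past [12] to stochastically monotone Harris chains with a small set $C=[0,c]$. A path started at the top of the space is followed until it regenerates in $C$, and all lower paths regenerate with it. They estimate the cost from a minorization $P(x,\cdot)\ge\varepsilon\varphi$ on $C$ and a drift inequality $PV\le\lambda V+b1_C$, with $V=1$ on $C$. Their estimates require $\varphi=P(c,\cdot)$. For other $\varphi$ they use an auxiliary upper process, which is shown to succeed but is given no explicit rate. We ask what the best such estimates are.

When the bottom of the space is an atom, Lund and Tweedie [10] obtain the rate $\lambda$. For $\varepsilon<1$ the best rate known to us is that of Roberts and Tweedie [15, 16], which is the one used in [2]:

$$\rho_{RT}=\max\{\lambda,(1-\varepsilon)^{1/\omega}\},\qquad \omega=1+\frac{\log[(\lambda+b-\varepsilon)/(1-\varepsilon)]}{\log(1/\lambda)}. \tag{1}$$

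It reappears in [1, 7]; subgeometric rates and order-theoretic distances are treated in [4, 8]. Qin and Hobert [13] posed the problem of the optimal bound for given constants. They found chains attaining (1), with $\omega$ rounded down to an integer, but these chains are not monotone once $\omega\ge2$.

In the derivation of (1), monotonicity serves only to turn the regeneration of one path into the coupling of two. We show that it also constrains the excursions from $C$, and this leads to the exact optimal rate $\rho(\lambda,b,\varepsilon)$ for monotone chains. It is strictly smaller than (1) whenever $b>\max(\varepsilon,1-\lambda)$. While $\rho_{RT}\to1$ as $b\to\infty$, we have

$$1-\rho\ \ge\ \frac{\varepsilon(1-\lambda)}{1+\varepsilon}\qquad\text{for every } b .$$

When $\varphi=P(c,\cdot)$ the optimal rate is $\max\{\lambda,\,1-\varepsilon(1-\lambda)(1+\lambda/b)\}$. In both cases our lower bounds hold in total variation, so no other coupling can improve on these rates in the worst case. For the upper process of [2] we prove the displayed bound with $(1-\lambda)^2$ in place of $1-\lambda$, and show that the square is necessary.

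Section 2 sets out the framework, and Section 3 solves an extremal problem for return times. The optimal rates and the extremal chains are in Section 4, which contains the main results. Section 5 treats the upper process, and Section 6 returns to the storage model of [2].

## 2. Ordered splittings and backward coupling

Let $\mathsf X\subseteq[0,\infty)$ be closed, let $c\in\mathsf X$, and put $C=\mathsf X\cap[0,c]$. Throughout, $P$ is *stochastically monotone*: $P(x,\cdot)$ is stochastically nondecreasing in $x$. We assume that, for some $0<\varepsilon<1$ and some probability measure $\varphi$,

$$P(x,\cdot)\ge\varepsilon\varphi(\cdot),\qquad x\in C, \tag{2}$$

and that, for some $0<\lambda<1$, $b<\infty$ and $V:\mathsf X\to[1,\infty)$,

$$PV\le\lambda V+b1_C,\qquad V=1\text{ on }C. \tag{3}$$

Necessarily $b\ge1-\lambda$. A drift function which is not 1 on $C$ can be reset to 1 there, with $b=\sup_CPV-\lambda$. The chain has a unique invariant law $\pi$, and $\pi(V)\le b/(1-\lambda)$ ([11], Chapters 11 and 14).

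Let $\sigma=\min\{n\ge0:X_n\in C\}$. By (3), $\mathsf E_x\lambda^{-\sigma}\le V(x)$. Jensen's inequality then gives

$$\mathsf E_x\lambda^{-\theta\sigma}\le V(x)^\theta\quad(0\le\theta\le1),\qquad \mathsf E_x\sigma\le\frac{\log V(x)}{\log(1/\lambda)}. \tag{4}$$

By monotonicity, $\sigma$ is stochastically nondecreasing in $x$.

Call an i.i.d. sequence of pairs $(\Phi_n,H_n)$ an *ordered splitting* of $P$ if:

1. $\Phi_n$ is a nondecreasing random map with $\Phi_n(x)\sim P(x,\cdot)$;
2. $H_n$ is a coin showing heads with probability $\varepsilon$;
3. given heads, $\Phi_n$ is constant on $C$, and its value there has law $\varphi$.

The path $X_n=\Phi_n(X_{n-1})$ *regenerates* at step $n$ if $X_{n-1}\in C$ and $H_n$ is heads. The first such step $T$ has the usual split chain law,

$$\mathsf P_x(T>n)=P_0^n1(x),\qquad P_0(x,\cdot)=P(x,\cdot)-\varepsilon1_C(x)\varphi(\cdot).$$

Ordered splittings always exist; constructions of this kind appear in [14] and in Lemma 7 of [9]. Write $R=P_0/(1-\varepsilon)$ on $C$, and let $f(x,\cdot)$, $f_R(x,\cdot)$, $f_\varphi$ be the inverse distribution functions of $P(x,\cdot)$, $R(x,\cdot)$, $\varphi$. Take independent uniform variables $\xi,\zeta$, independent of the coin. On $C$, let $\Phi(x)$ be $f_\varphi(\xi)$ on heads and $f_R(x,\xi)$ on tails. With $Y=\Phi(c)$, the variable $\xi'=P(c,[0,Y))+\zeta P(c,\{Y\})$ is uniform, and $f(c,\xi')=Y$ almost surely. Put $\Phi(x)=f(x,\xi')$ for $x>c$. When $\varphi=P(c,\cdot)$ one may take $\xi'=\xi$, which gives the simplified algorithm in Section 4.3 of [2].

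When a path regenerates, every lower path merges with it. Hence

$$\|P^n(x,\cdot)-P^n(y,\cdot)\|\le\mathsf P_{x\vee y}(T>n), \tag{5}$$

where $\|\cdot\|$ is the supremum over events.

Suppose $\mathsf X$ has a maximal element $K>c$. The *backward coupling time* is the least $n$ for which the path from $K$ at time $-n$ regenerates by time 0. The value of that path at time 0 is an exact draw from $\pi$ [5, 12]. A path started from $K$ earlier lies below this one, and so regenerates whenever it does. Therefore the backward coupling time has the law of $T$ under $\mathsf P_K$, and bounds on $T$ are bounds for the sampler. We count the regenerating step, so our times exceed those of [2] by one.

## 3. Return times of monotone chains

### 3.1. *A second renewal equation*

Let $S$ be any stochastically monotone kernel on $\mathsf Y=\mathsf X\cap[c,\infty)$, and let $\tau\ge1$ be its return time to $c$. Put

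$$u_n=S^n(c,\{c\}),\qquad q_n=\mathsf P_c(\tau>n),\qquad g_n=u_{n-1}-u_n,$$

with generating functions $Q(s)=\sum_{n\ge0}q_ns^n$ and $G(s)=\sum_{n\ge1}g_ns^n$. From now on

$$a=(1-\lambda)/b\in(0,1].$$

**LEMMA 3.1.** *We have $0\le g_n\le(1-u_1)u_{n-1}$. For $s>0$, $Q(s)=1/(1-G(s))$ if $G(s)<1$, and $Q(s)=\infty$ otherwise. If $\mathsf E_c\lambda^{-\tau}\le1+b/\lambda$, then $G(1/\lambda)\le1-a$.*

PROOF. Since $S^{n-1}(y,\{c\})\le u_{n-1}$ for every $y$, we have the classical inequality $u_n\le u_{n-1}$ (see [3]). Also $u_n\ge u_1u_{n-1}$. Decomposing at the last visit to $c$ gives

$$\sum_{k=0}^nu_kq_{n-k}=1. \tag{6}$$

Subtracting the same identity for $n-1$ gives $q_n=\sum_{k=1}^ng_kq_{n-k}$. All terms are nonnegative, so $Q=\sum_{j\ge0}G^j$. The last assertion follows from

$$\mathsf E_cs^\tau=1+(s-1)Q(s),\qquad s>1. \tag{7}$$

□

Thus the tail of $\tau$ is itself a renewal sequence, and the drift condition is a linear constraint on its increment law $(g_n)$.

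### 3.2. *The extremal sequence*

Define $p_0=a$ and $p_{n+1}=\lambda p_n+(1-\lambda)\varepsilon^n$, so that

$$p_n=a\lambda^n+(1-\lambda)\sum_{j=0}^{n-1}\varepsilon^j\lambda^{n-1-j}. \tag{8}$$

As long as $p_n\le\varepsilon^n$ we have $p_n\le p_{n+1}\le\varepsilon^n$. We can therefore set

$$N=\min\{n\ge1:p_n\ge\varepsilon^n\},\qquad p=p_N, \tag{9}$$

and then $\varepsilon^N\le p\le\varepsilon^{N-1}$ and $p\ge p_1=(1-\lambda)(1+\lambda/b)$.

For $\ell\ge1$ and $\varepsilon^\ell\le v\le\varepsilon^{\ell-1}$ let

$$\Gamma_{\ell,v}(s)=\sum_{k=1}^{\ell-1}(1-\varepsilon)\varepsilon^{k-1}s^k+(\varepsilon^{\ell-1}-v)s^\ell .$$

This is the function $G$ belonging to the sequence $u_n=\max(\varepsilon^n,v)$. Expanding shows that $1-\Gamma_{\ell,v}(s)=vs^\ell-(s-1)\sum_{j=0}^{\ell-1}(\varepsilon s)^j$, and hence

$$\lambda^\ell\,[\,1-a-\Gamma_{\ell,v}(1/\lambda)\,]=v-p_\ell. \tag{10}$$

We write $\Gamma=\Gamma_{N,p}$. It satisfies $\Gamma(1/\lambda)=1-a$ and $\Gamma(1)=1-p$.

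**LEMMA 3.2.** *If $u_1\ge\varepsilon$ and $G(1/\lambda)\le1-a$, then $G(s)\le\Gamma(s)$ for $1\le s\le1/\lambda$.*

PROOF. Put

$$w_n=s^n-(\lambda s)^N\lambda^{-n}=s^n[1-(\lambda s)^{N-n}].$$

Then $w_N=0$, $w_n\le0$ for $n>N$, and $0\le w_k\le s^{k-n}w_n$ for $n\le k\le N$. For $0\le n\le N-1$ let

$$L_n=\sum_{k=n+1}^{N-1}(1-\varepsilon)\varepsilon^{k-n-1}w_k .$$

The bound on $w_k$ gives $L_n\le w_n\Gamma(s)\le w_n$. By Lemma 3.1, $g_n\le(1-\varepsilon)u_{n-1}$. So, for $1\le n\le N-1$,

$$g_nw_n+u_nL_n=u_{n-1}L_n+g_n(w_n-L_n)\le u_{n-1}[\varepsilon L_n+(1-\varepsilon)w_n]=u_{n-1}L_{n-1}.$$

Summing, and using $w_n\le0$ for $n\ge N$, we obtain $\sum_{n\ge1}g_nw_n\le L_0$. Since $w_N=0$, this says that

$$G(s)-(\lambda s)^NG(1/\lambda)\le\Gamma(s)-(\lambda s)^N\Gamma(1/\lambda).$$

Finally $G(1/\lambda)\le1-a=\Gamma(1/\lambda)$. □

## 4. The optimal rate

### 4.1. *The upper bound*

Consider the equation

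$$r=1-\varepsilon+\varepsilon\,\Gamma(1/r). \tag{11}$$

Its right side is nonincreasing in $r$, is at least $1-\varepsilon$, and equals $1-\varepsilon p$ at $r=1$. So there is a unique positive root $\rho_0$, and $\rho_0<1$. Define

$$\rho=\rho(\lambda,b,\varepsilon)=\max(\lambda,\rho_0).$$

At $r=\lambda$ the right side of (11) is $1-\varepsilon a$, so $\rho>\lambda$ exactly when $b>\varepsilon$. If $\varepsilon\le p_1$, then $N=1$ and (11) is the quadratic $(1-r)(r+\varepsilon)=\varepsilon p_1$.

**THEOREM 4.1.** *Let $P$ be stochastically monotone and satisfy (2) and (3). With $\theta=\log\rho/\log\lambda$, we have for all $x$ and $n$*

$$\mathsf P_x(T>n)\le V(x)^\theta\rho^n,\qquad \|P^n(x,\cdot)-\pi\|\le\Big(V(x)+\frac b{1-\lambda}\Big)^\theta\rho^n, \tag{12}$$

$$\mathsf E_xT\le\frac{\log V(x)}{\log(1/\lambda)}+\frac1{\varepsilon p}. \tag{13}$$

*Whatever the value of $b$, we have $p\ge1-\lambda$ and $1-\rho\ge\varepsilon(1-\lambda)/(1+\varepsilon)$.*

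PROOF. For $x>c$ let $S(x,\cdot)$ be the image of $P(x,\cdot)$ under $y\mapsto c\vee y$. Let $S(c,\cdot)$ be $\varepsilon\delta_c$ plus the image of $P_0(c,\cdot)$. For $t\ge c$ we have $S(c,(t,\infty))\le P(c,(t,\infty))$, so $S$ is monotone. Clearly $u_1\ge\varepsilon$. Writing $W_s(x)=\mathsf E_xs^\sigma$, the return time of $S$ satisfies

$$\mathsf E_cs^\tau=s\,[\varepsilon+P_0W_s(c)]. \tag{14}$$

Since $W_{1/\lambda}\le V$ and $P_0V(c)\le\lambda+b-\varepsilon$, we get $\mathsf E_c\lambda^{-\tau}\le1+b/\lambda$. Lemmas 3.1 and 3.2 now give $G\le\Gamma<1$ on $[1,1/\lambda]$.

Take $s=1/\rho$ and $W=W_s$. Because $\rho\ge\rho_0$, we have $1-\rho\le\varepsilon(1-\Gamma(s))$. By (7) and (14),

$$s\,[\varepsilon+P_0W(c)]\le1+\frac{s-1}{1-\Gamma(s)}\le1+\varepsilon s .$$

Hence $P_0W(c)\le\rho$. As $W$ is nondecreasing, $P_0W(x)\le P_0W(c)\le\rho W(x)$ for $x\in C$. Off $C$ we have $P_0W=PW=\rho W$. Thus $P_0^n1\le P_0^nW\le\rho^nW$, and (4) gives the first part of (12). For the second part, integrate (5) against $\pi(dy)$, and use $V(x\vee y)\le V(x)+V(y)$ and Jensen's inequality.

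For the mean, put $m(x)=\mathsf E_x\sigma$ and $L=m+[1+P_0m(c)]/\varepsilon$. Off $C$ we have $P_0L=L-1$. On $C$, monotonicity gives $P_0L\le P_0L(c)=L-1$. Iterating,

$$\mathsf E_xT\le\mathsf E_x\sigma+\frac{1+P_0m(c)}{\varepsilon}. \tag{15}$$

Now $1+P_0m(c)=\mathsf E_c\tau=Q(1)\le1/p$, which with (4) proves (13).

The bound on $p$ was noted after (9). The bound on $\rho$ is trivial if $\rho=\lambda$. Otherwise $\Gamma(1/\rho)\le(\lambda/\rho)\Gamma(1/\lambda)\le\lambda/\rho$, and (11) gives $(1-\rho)(\rho+\varepsilon)\ge\varepsilon(1-\lambda)$. □

### 4.2. *Chains attaining the bound*

The extremal examples are variants of the success-run chain. Fix $\ell\ge1$ and $\varepsilon^\ell\le v\le\varepsilon^{\ell-1}$, and let $\alpha=v/\varepsilon^{\ell-1}$. The *$(\ell,v)$-ladder* has states $0,1,\dots,K=\ell+1$. State 0 is absorbing. From $x\ge1$ the chain moves to $\max(x-1,J)$, where

$$\mathsf P(J=0)=\varepsilon,\qquad\mathsf P(J=\ell)=\alpha-\varepsilon,\qquad\mathsf P(J=\ell+1)=1-\alpha .$$

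It is monotone and satisfies (2) with $c=1$ and $\varphi=\delta_0=\pi$. From $x\ge1$, the time $T$ is the hitting time of 0.

Let $h_s(x)=\sum_{j=0}^{x-1}(\varepsilon s)^j$. For $1\le x\le\ell$,

$$Ph_s(x+1)-Ph_s(x)=\varepsilon(\varepsilon s)^{x-1}=s^{-1}[h_s(x+1)-h_s(x)].$$

Also $Ph_s(1)=\sum_j(\varepsilon s)^j\,\mathsf P(J>j)=1-\varepsilon+\varepsilon\Gamma_{\ell,v}(s)$. Hence

$$Ph_s(x)=s^{-1}[h_s(x)-1]+1-\varepsilon+\varepsilon\Gamma_{\ell,v}(s),\qquad x\ge1. \tag{16}$$

Put $V(0)=1$ and $V=1+(b/\varepsilon)(h_{1/\lambda}-1)$ elsewhere. By (16), for $x\ge1$,

$$PV(x)=\lambda V(x)+b1_C(x)-b\,[1-a-\Gamma_{\ell,v}(1/\lambda)].$$

Since $PV(0)=1\le\lambda+b$, it follows from (10) that

$$\text{the }(\ell,v)\text{-ladder satisfies (3) whenever }v\ge p_\ell. \tag{17}$$

**THEOREM 4.2.** *Fix $\lambda,\varepsilon\in(0,1)$ and $b\ge1-\lambda$. Over all monotone chains satisfying (2) and (3), and all $x$, the suprema of*

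$$\limsup_n\mathsf P_x(T>n)^{1/n}\qquad\text{and}\qquad\limsup_n\|P^n(x,\cdot)-\pi\|^{1/n}$$

*both equal $\rho$. The $(N,p)$-ladder belongs to this class and satisfies*

$$\mathsf P_K(T>n)=\|P^n(K,\cdot)-\pi\|\ge\rho_0^{\,n}\quad\text{for all }n,\qquad\mathsf E_cT=\frac1{\varepsilon p}.$$

PROOF. The ladder belongs to the class by (17). For $h=h_{1/\rho_0}$, (11) and (16) give $Ph=\rho_0h$. Since $h(0)=0$ and $h\le h(K)$, we get $\mathsf P_K(X_n\ne0)\ge\rho_0^n$. With $s=1$, (16) reads $Ph_1=h_1-\varepsilon p$ on $x\ge1$. Therefore

$$\mathsf E_xT=h_1(x)/(\varepsilon p),\qquad x\ge1. \tag{18}$$

It remains to approach the rate $\lambda$. As in [13], take states $\{0,1\}$, with $c=0$ absorbing and $P(1,\{1\})=\lambda'<\lambda$. Then (3) holds with $V(1)=(1-\lambda')/(\lambda-\lambda')$, and both rates are at least $\lambda'$. □

The absorbing state is not essential. If $b>1-\lambda$, then $\alpha<1$ in the $(N,p)$-ladder. Replacing $P(0,\cdot)$ by $(1-\eta)\delta_0+\eta P(1,\cdot)$ gives an irreducible chain in the same class, with an eigenvalue tending to $\rho_0$ as $\eta\to0$.

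The ladder also shows that $\rho<\rho_{RT}$ when $b>\max(\varepsilon,1-\lambda)$. Let $\tau'$ be its return time to 1, given that the first step avoids 0. This time is not constant, because $\alpha<1$. As $\rho>\lambda$, optional stopping gives $h(x)=\mathsf E_x\rho^{-\sigma}$ for $x\ge1$, so $(1-\varepsilon)\mathsf E\rho^{-\tau'}=1$. By (3), $\mathsf E\lambda^{-\tau'}\le\lambda^{-\omega}$. The strict form of Jensen's inequality now gives $1<(1-\varepsilon)\rho^{-\omega}$.

### 4.3. *The simplifying assumption*

The case analyzed in [2] has a better optimal rate, with a closed form.

**THEOREM 4.3.** *Suppose, in addition to the hypotheses of Theorem 4.1, that $\varphi=P(c,\cdot)$. Then (12) holds with $\rho$ replaced, also in $\theta$, by*

$$\rho^*=\max(\lambda,\,1-\varepsilon p_1),\qquad p_1=(1-\lambda)(1+\lambda/b),$$

*and*

$$\mathsf E_xT\le\frac{\log V(x)}{\log(1/\lambda)}+1+\frac{1-\varepsilon}{\varepsilon p_1}. \tag{19}$$

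*Over this subclass both suprema in Theorem 4.2 equal $\rho^*$, and some chain attains (19) at $x=c$.*

PROOF. Now let $S(x,\cdot)$ be the image of $P(x,\cdot)$ under $y\mapsto c\vee y$ for every $x\ge c$. Then $\mathsf E_cs^\tau=sPW_s(c)$, so Lemma 3.1 gives $G(1/\lambda)\le1-a$. For $1\le s\le1/\lambda$ it follows that

$$G(s)\le\lambda s\,G(1/\lambda)\le s(1-p_1)<1 .$$

Taking $s=1/\rho^*$ in (7),

$$P_0W_s(c)=(1-\varepsilon)PW_s(c)\le\rho^*\,\frac{(1-\varepsilon)p_1}{\rho^*-1+p_1}\le\rho^*,$$

and (12) follows as before. Also $P_0m(c)=(1-\varepsilon)(Q(1)-1)$ and $Q(1)\le1/p_1$, so (15) gives (19).

For sharpness take $\mathsf X=[0,1]$ and $c=1/2$. At each step, first replace $x$ by $x\vee c$ with probability $\varepsilon$. Then apply $x\mapsto(x+2B)/3$, where $B\in\{0,1\}$ is drawn independently with $\mathsf P(B=0)=p_1$. This chain is monotone and satisfies (2) with $\varphi=P(c,\cdot)$. The new state lies in $C$ exactly when $B=0$. With $V=1+b/\lambda$ off $C$ we have $PV\equiv\lambda+b$, so (3) holds. Moreover

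$$\mathsf P_1(T>n)=(1-\varepsilon p_1)^{n-1}\quad(n\ge1),\qquad\mathsf E_cT=1+\frac{1-\varepsilon}{\varepsilon p_1}.$$

Started from 1, the state has the form $i/3^k$ before time $T$. From time $T$ on, for any start, it has the form $(2i+1)/(2\cdot3^k)$. So $\pi$ is carried by numbers of the second form, and $\|P^n(1,\cdot)-\pi\|\ge\mathsf P_1(T>n)$. The two-state chains in the proof of Theorem 4.2 also lie in the subclass, and they supply the term $\lambda$. □

## 5. The cost of the upper process

Suppose $\mathsf X$ has a maximal element $K>c$. For general $\varphi$, the algorithm of [2] follows a process which dominates all the split paths. With the inverse distribution functions of Section 2, its update is

$$\Phi^U(x)=\begin{cases}f_\varphi(\xi),&x\le c,\text{ heads},\\ f_R(x,\xi),&x\le c,\text{ tails},\\ f(x,\xi)\vee\Phi^U(c),&x>c,\end{cases} \tag{20}$$

where $\xi$ is independent of the coin. This is an ordered splitting of a monotone kernel $P^U$, which agrees with $P$ on $C$. By Section 2, the backward coupling time $T^U$ of the algorithm has the law of the regeneration time of $P^U$ from $K$. To apply Theorem 4.1 we need a drift condition for $P^U$.

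**THEOREM 5.1.** *Under the hypotheses of Theorem 4.1, $P^U$ satisfies (3) with $\lambda_U=1-(1-\lambda)^2$, the same $b$, and a function $V_U\le V$. So $T^U$ obeys the bounds of Theorem 4.1 for the constants $(\lambda_U,b,\varepsilon)$. In particular,*

$$\mathsf P(T^U>n)\le V(K)\Big[1-\frac{\varepsilon(1-\lambda)^2}{1+\varepsilon}\Big]^n,\qquad\mathsf ET^U\le\frac{\log V(K)+1/\varepsilon}{(1-\lambda)^2}. \tag{21}$$

PROOF. Let $S$ be as in the proof of Theorem 4.3, so that $G(1/\lambda)\le1-a$ and in particular $u_1>0$. Let $\hat S(x,\cdot)$ be the law of the maximum of independent draws from $S(x,\cdot)$ and $S(c,\cdot)$. This kernel is monotone, and we mark its quantities with a hat.

For $x>c$ and any lower set $D$,

$$P^U(x,D)=\varepsilon\min\{P(x,D),\varphi(D)\}+(1-\varepsilon)\min\{P(x,D),R(c,D)\}\ge P(x,D)P(c,D).$$

The inequality between the outer terms also holds at $x=c$. Hence the image of $P^U(x,\cdot)$ under $y\mapsto c\vee y$ is stochastically smaller than $\hat S(x,\cdot)$ for all $x\ge c$. The hitting and return times of $C$ under $P^U$ are therefore dominated by those of $c$ under $\hat S$.

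We compare $S$ with $\hat S$ through the Siegmund dual [17]. Let $\Psi_k(x)=c\vee f(x,\xi_k)$ with i.i.d. uniform $\xi_k$, and put

$$D_0=\{c\},\qquad D_{n+1}=\Psi_{n+1}^{-1}(D_n)\subseteq\mathsf Y,\qquad M_n=\prod_{k=0}^{n-1}S(c,D_k).$$

Each $D_n$ is a lower set, so it is empty unless it contains $c$. Given $\xi_1,\dots,\xi_n$, the event $x\in D_{n+1}$ has probability $S(x,D_n)$. Since $\hat S(x,D_n)=S(x,D_n)S(c,D_n)$, induction and Fubini's theorem give

$$S^n(x,\{c\})=\mathsf P(x\in D_n),\qquad\hat S^n(x,\{c\})=\mathsf E[M_n;\,x\in D_n]. \tag{22}$$

On $\{c\in D_n\}$ we have $M_n\ge u_1^n>0$. Let $Z_n$ equal $1/M_n$ on this event and 0 off it. Then $Z_n$ is a martingale with mean 1, and so

$$u_k=\mathsf E[Z_nM_k],\qquad\hat u_k=\mathsf E[Z_nM_k^2],\qquad k\le n. \tag{23}$$

Write $\delta=1-\lambda$, $z=1/\lambda$ and $s=1/\lambda_U$. Then $s\le z$ and $s-1=\delta(z-1)/(1+\delta)$, whence $s^j-1\le\delta(z^j-1)$ for $j\ge0$. Thus, for $0\le w\le1$,

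$$ws^j\le w+s^j-1\le(w-\delta)^++\delta z^j .$$

Take $j=k-1$, integrate against $2\,dw$ over $[M_k,M_{k-1}]$, and sum over $k$. Since $\int_0^12(w-\delta)^+dw=\lambda^2$, we obtain

$$\sum_{k=1}^n(M_{k-1}^2-M_k^2)s^{k-1}\le\lambda^2+2\delta\sum_{k=1}^n(M_{k-1}-M_k)z^{k-1}.$$

Multiply by $Z_n$, take expectations using (23), and let $n\to\infty$. This gives $\lambda_U\hat G(s)\le\lambda^2+2\delta\lambda G(z)$. Because $\lambda_U=\lambda^2+2\delta\lambda=\lambda(1+\delta)$, it can be rewritten as

$$1-\hat G(s)\ge\frac{2\delta}{1+\delta}\,[1-G(z)].$$

By Lemma 3.1,

$$(s-1)\hat Q(s)\le\tfrac12(z-1)Q(z)\le\frac b{2\lambda}. \tag{24}$$

Next fix $x>c$ and let $d_k=u_k-S^k(x,\{c\})$. Decomposing the path from $x$ at its last visit to $c$ and subtracting from (6) gives $\mathsf P_x(\sigma>n)=\sum_{k\le n}d_kq_{n-k}$. Hence

$$\mathsf E_xz^\sigma-1=(z-1)Q(z)\sum_kd_kz^k,$$

and the same formula holds for $\hat S$ at the point $s$. By (22),

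$$0\le\hat d_k=\mathsf E[M_k;\,c\in D_k,\ x\notin D_k]\le d_k .$$

Together with (24), this shows that $\hat{\mathsf E}_xs^\sigma\le\mathsf E_xz^\sigma\le V(x)$.

Finally let $V_U(x)$ be the expectation of $s^\sigma$ under $P^U$. By the domination above, $V_U\le V$. Off $C$ we have $P^UV_U=\lambda_UV_U$. On $C$, by (7) and (24),

$$P^UV_U\le\lambda_U\hat{\mathsf E}_cs^\tau\le\lambda_U+\tfrac12(1+\delta)b\le\lambda_U+b .$$

Theorem 4.1 now applies, and (21) follows since $\log(1/\lambda_U)\ge\delta^2$. □

The next result shows that the algorithm itself can incur the square.

**THEOREM 5.2.** *Fix $0<\varepsilon<1$ and $b>0$, and put $\kappa=1/(1-\varepsilon)+1/b$. For $\ell\ge1$ let $\lambda=1-\varepsilon^\ell/\kappa$. The $(\ell,\varepsilon^\ell)$-ladder satisfies (2) and (3), and*

$$\mathsf P(T^U>n)\ge[1-\kappa^2\varepsilon(1-\lambda)^2]^n,\qquad\mathsf ET^U\ge\frac1{\kappa^2\varepsilon(1-\lambda)^2},$$

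*whereas $\mathsf E_KT\le1/[\varepsilon(1-\lambda)]$.*

PROOF. We have $1-\lambda<b$, and (8) gives $p_\ell\le\kappa(1-\lambda)=\varepsilon^\ell$. So (3) holds by (17).

Here $\varphi=\delta_0$ and $R(c,\cdot)=\delta_K$. From $x\ge2$, the update (20) moves down one step if $\xi\le\varepsilon$ and the coin is heads, and otherwise moves to $K$. From 1 it regenerates on heads, and otherwise moves to $K$.

A first regeneration at step $j$ therefore requires heads at step $j$, and both heads and $\xi\le\varepsilon$ at each of the $\ell$ preceding steps. This pattern has probability $\varepsilon^{2\ell+1}=\kappa^2\varepsilon(1-\lambda)^2$. It is an increasing event in independent indicator variables. By Harris's inequality [6], the probability that it occurs for no $j\le n$ is at least the product of the individual probabilities. This proves the tail bound, and summing over $n$ gives the bound on $\mathsf ET^U$.

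As in (18), $\mathsf E_KT=h_1(K)/\varepsilon^{\ell+1}$, and $h_1(K)\le\kappa$. □

Letting $\ell\to\infty$ shows that the exponent 2 in (21) is exact for every fixed $\varepsilon$ and $b$. The constants $1/(1+\varepsilon)$ and $\kappa^2$ in the two tail bounds both tend to 1 as $\varepsilon\to0$ and $b\to\infty$.

## 6. Storage models

Consider a store of capacity $K>c$, observed just before the arrivals of a Poisson process of rate $\nu$. Inputs are exponential with rate $\mu>\nu$, and the release rate satisfies $r(u)\ge1$ for $u>c$. As shown in [2], the chain is monotone and satisfies (2) with $\varphi=P(c,\cdot)$ and $\varepsilon=e^{-\mu c}$.

Put $\gamma=(\mu-\nu)/2$ and $d=1+\gamma/\nu$. Let $V(y)=de^{\gamma(y-c)}$ for $y>c$, and $V(y)=1$ otherwise. For $x\ge c$ let $Y$ be $x$ plus an input minus an interarrival time, so that $c\vee X_1\le c\vee Y$. Given $Y\le c$, the undershoot $c-Y$ is exponential with rate $\nu$, and $de^{\gamma(Y-c)}$ has conditional mean 1. Hence

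$$PV(x)\le\mathsf EV(Y)=\mathsf E\,de^{\gamma(Y-c)}=\lambda\,de^{\gamma(x-c)},\qquad\lambda=\frac{4\mu\nu}{(\mu+\nu)^2}.$$

So (3) holds with $b=\lambda(d-1)$, and $p_1=(\mu-\nu)/(\mu+\nu)$.

The example in [2] has $K=10$, $c=1$, $\nu=1$, $\mu=2$ and $r(u)=u$, which gives $\lambda=8/9$ and $b=4/9$. Theorem 4.3 yields the rate $1-e^{-2}/3\approx0.955$ and $\mathsf E_KT\le61.9$. The analytic bound on the mean in [2] is 97.4, and the simulated mean is 9.2. Part of our gain here comes from the choice of $V$.

The following table isolates the effect of the new rates, by keeping $\lambda=8/9$ and $\varepsilon=e^{-2}$ fixed and varying $b$.

| $b$ | $1-\rho_{RT}$ | $1-\rho$ | $1-\rho^*$ |
|---|---|---|---|
| $4/9$ | 0.0379 | 0.0412 | 0.0451 |
| $10^2$ | 0.0035 | 0.0138 | 0.0152 |
| $10^4$ | 0.0018 | 0.0137 | 0.0150 |
| $\to\infty$ | 0 | 0.0137 | 0.0150 |

By Theorems 4.2 and 4.3, the last two columns cannot be improved for their respective classes without information about the chain beyond $\lambda$, $b$ and $\varepsilon$.
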